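# On the Feasible Sets for Which Pseudomonotonicity with Respect to the Solution Set Makes the Bregman Proximal Point Algorithm Converge

Claude

*Autonomous unpublished manuscript*

We study the Bregman Proximal Point Algorithm (BPPA) for variational inequalities whose operator is only pseudomonotone with respect to its nonempty solution set. Langenberg proved convergence without the cutting plane property when the boundary of the feasible set $K\subset\mathbb R^n$ contains no line segment. We determine all closed convex sets with nonempty interior on which convergence holds for this whole class. The answer is the same for every zone-coercive kernel that is continuous and strictly convex on $K$ and has bounded Bregman balls.

For upper semicontinuous operators with nonempty compact convex values, the only further sets are half-spaces, slabs and sets of dimension at most two. For continuous single-valued operators there is exactly one more family. It occurs in dimension three and contains all polyhedra, but not the half-ball. In particular, for compact $K$ and $n\ge4$, Langenberg's condition is necessary even for continuous operators.

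*Keywords:* Variational inequalities, Bregman distances, Proximal Point Algorithm, cutting plane property, faces of convex sets

*Mathematics Subject Classification:* 47J20, 52A20, 65K15, 90C33

## 1. Introduction

For $K\subset\mathbb R^n$ and $F:K\to2^{\mathbb R^n}$, the problem $VI(K,F)$ asks for
$$x^*\in K\text{ and }f^*\in F(x^*)\quad\text{with}\quad\langle f^*,x-x^*\rangle\ge0\quad\forall x\in K.\tag{1}$$
We write $SOL(K,F)$ for its solution set and work under the following hypotheses.

**Assumption A.**

(A.1) $K$ is closed and convex, and $\operatorname{int}K\ne\emptyset$.

(A.2) $F$ is locally bounded, has a closed graph and has nonempty convex values.

(A.3) $SOL(K,F)\neq\emptyset$, and $F$ is pseudomonotone with respect to this set: $\langle f,x-x^*\rangle\ge0$ for all $x\in K$, $f\in F(x)$ and $x^*\in SOL(K,F)$.

For single-valued $F$, (A.2) means continuity.

The classical convergence proofs for the BPPA [2, 7, 8, 15] use the cutting plane property: if $x\in K$ and $\langle f,x^*-x\rangle\ge0$ for a solution $x^*$ and some $f\in F(x)$, then $x$ is a solution. Langenberg [9, Theorem 5.8] found that a condition on the set can replace this condition on the operator. It suffices that $\partial K$ contains no line segment. He expected convergence on more general sets as well [9, Section 6].

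We ask exactly which sets make the cutting plane property superfluous in this way. A *facet* is a face of dimension $n-1$, and an *edge* is a face of dimension one.

**Definition 1.1 (Geometric conditions).**

(G.1) $n\le2$.

(G.2) $\partial K$ contains no line segment.

(G.3) $K$ is a half-space or a slab between two parallel hyperplanes.

(G.4) $n=3$, every edge lies in two facets, and the extreme points of each facet have no accumulation point.

Several later papers concern Bregman methods at the boundary. Bolte and Pauwels [1] designed a kernel for which mirror descent diverges. Pauwels [13] showed that, for continuous Legendre kernels on compact sets, Bregman's classical boundary condition holds exactly on polytopes. Chen, Li and So [4] studied spurious stationary points. Convergence has been proved for subanalytic optimization problems with suitable separable kernels [3], and for the optimistic entropic method on smooth convex-concave problems [12]. A condition of type (A.3) is used for mirror-prox in [11], but Orabona [12] notes that the argument there seems to need a kernel differentiable on all of $K$. To our knowledge, no converse of Langenberg's theorem has been given.

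For every kernel in the sense of Definition 2.1, we prove the following (Theorem 5.6).

- The BPPA converges for all operators satisfying Assumption A if and only if one of (G.1)–(G.3) holds.
- It converges for all single-valued operators satisfying Assumption A if and only if one of (G.1)–(G.4) holds.

In our counterexamples the set and the kernel are prescribed, and the operator is constructed. These operators are not claimed to be monotone or pseudomonotone in Karamardian's sense.

## 2. Kernels and the BPPA

**Definition 2.1.** Put $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. We call $h:K\to\mathbb R$ a *kernel* if:

(B.1) $h$ is continuous and strictly convex on $K$, and $C^1$ on $\operatorname{int}K$.

(B.2) $\{x\in\operatorname{int}K:D_h(z,x)\le\alpha\}$ is bounded for all $z\in K$ and $\alpha\in\mathbb R$.

(B.3) $\nabla h(\operatorname{int}K)=\mathbb R^n$.

This includes all zone-coercive Bregman-like functions of [7, 9]. Their convergence sensing condition is not required. The inequality $D_h(z,x)\ge h(z)+h(x)-2h(\frac{z+x}2)$ and compactness give the following standard fact.

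**Lemma 2.2.** *For every bounded $B\subset K$ and $\varepsilon>0$ there is $\delta>0$ such that $z\in B$, $x\in B\cap\operatorname{int}K$ and $D_h(z,x)\le\delta$ imply $\|z-x\|<\varepsilon$.*

Whenever a point of $K$ is singled out, we translate it to $0$ and normalize $h(0)=0$. Let
$$H(y)=\max_{x\in K}\{\langle y,x\rangle-h(x)\}.$$
The unique maximizer is $X(y)=(\nabla h)^{-1}(y)\in\operatorname{int}K$. Thus $H$ is convex and $C^1$ with $\nabla H=X$. For $a\in K$ we have
$$D_h(a,X(y))=h(a)+H(y)-\langle y,a\rangle\ge0,\tag{2}$$
$$H(y)-H(y')-\langle y-y',X(y')\rangle=D_h(X(y'),X(y)).\tag{3}$$
In particular $H=D_h(0,X(\cdot))\ge0$, $H$ is strictly convex, and $X$ is bounded on sublevel sets of $H$. Since $h\ge-H(0)$,
$$\langle y,X(y)\rangle=H(y)+h(X(y))\ge-H(0).\tag{4}$$

For a face $\Phi$, define $H_\Phi$ and $X_\Phi=\nabla H_\Phi$ by maximizing over $\Phi$ instead. The maximizer exists because finiteness of $H$ forces $h$ to grow superlinearly. The normal cone of $K$ at $x$ is denoted by $N_K(x)$.

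**Lemma 2.3.** *Let $\nu_1,\dots,\nu_m\in N_K(0)$, $\Phi=K\cap\{\nu_1,\dots,\nu_m\}^\perp$, and $y=p+\sum r_j\nu_j$ with $r_j\ge0$. Then $H(y)\le H(p)$ and*
$$\sum r_j|\langle\nu_j,X(y)\rangle|\le H(0)+\|p\|\,\|X(y)\|.\tag{5}$$
*As $\min r_j\to\infty$, we have $H(y)\to H_\Phi(p)$ and $X(y)\to X_\Phi(p)$, uniformly for bounded $p$.*

**Proof.** The inequalities follow from $\langle\nu_j,\cdot\rangle\le0$ on $K$ and from (4). Let $p\to\bar p$ and $\min r_j\to\infty$. Then $X(y)$ is bounded, and by (5) any subsequential limit $\bar x$ lies in $\Phi$. Along that subsequence,
$$H_\Phi(\bar p)\le\liminf H(y)\le\limsup H(y)\le\langle\bar p,\bar x\rangle-h(\bar x).$$
Hence $\bar x=X_\Phi(\bar p)$, and equality holds throughout. □

**Algorithm 2.4 (BPPA).** *Given $x^0\in\operatorname{int}K$ and parameters $0<\underline\chi\le\chi_k\le\overline\chi$, choose successively $x^{k+1}\in\operatorname{int}K$ and $f^k\in F(x^{k+1})$ such that*
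$$y^{k+1}=y^k-f^k/\chi_k,\qquad y^k:=\nabla h(x^k).\tag{6}$$

As in [9], any solution of the subproblem may be chosen. A *BPPA sequence* is any infinite sequence obtained in this way.

## 3. Convergence analysis

Let Assumption A hold, and let $\{x^k\}$ be a BPPA sequence with set of cluster points $C$. The vector
$$f^{k,m}=(y^k-y^{k+m})\Big/\sum_{j=k}^{k+m-1}\chi_j^{-1}$$
is a convex combination of $f^k,\dots,f^{k+m-1}$. We begin with known facts.

**Lemma 3.1 (cf. [9], Theorems 3.2 and 4.3).** *For every solution $x^*$, the sequence $D_h(x^*,x^k)$ converges and $\langle f^k,x^{k+1}-x^*\rangle\to0$. The iterates are bounded, $x^{k+1}-x^k\to0$, and $C$ is compact and connected. If $x^k\to\bar x$, then $\bar x$ is a solution.*

**Proof.** All but the last assertion follow from (A.3), (B.2), Lemma 2.2 and the identity
$$D_h(z,x^{k+1})=D_h(z,x^k)-D_h(x^{k+1},x^k)+\chi_k^{-1}\langle f^k,z-x^{k+1}\rangle.\tag{7}$$
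If $x^k\to\bar x$, then $f^{0,k}$ has a cluster point $\bar f\in F(\bar x)$. Dividing $\langle y^k,z-x^k\rangle\le h(z)-h(x^k)$ by $\sum_{j<k}\chi_j^{-1}$ gives $\langle\bar f,z-\bar x\rangle\ge0$ for all $z\in K$. □

Call $b\in K$ a *polyhedral point* if $K$ coincides with a polyhedron near $b$. Interior points are included. At such a point:

- $D_h(b,x)\to0$ as $x\to b$. Indeed, $2x-b\in K$ for $x\in K$ near $b$, so $\langle\nabla h(x),x-b\rangle\le h(2x-b)-h(x)\to0$ (cf. [13, Proposition 2]).
- If $b\pm d\in K$, then $\langle\nabla h(x),d\rangle$ is bounded near $b$. Indeed, $x\pm td\in K$ for a fixed $t>0$ and all $x\in K$ near $b$.

**Lemma 3.2.** *Suppose that $\{x^k\}$ diverges, and take any solution as the origin. Then $E:=\lim H(y^k)>0$, and the following hold.*

1. *No polyhedral point of $C$ is a solution.*
2. *If $b\in C$ is polyhedral, some $f\in F(b)$ is orthogonal to $b$ and to every $d$ with $b\pm d\in K$.*
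3. *$[0,b]\subset\partial K$ for every $b\in C$.*
4. *If $b\in C$ is polyhedral, then*
$$s(h(b)+E)\le h(sb)+E\quad\text{whenever }sb\in K.\tag{8}$$
*Each ray from $0$ contains at most one such point $b$.*
5. *$C$ is not contained in the relative interior of a facet.*

**Proof.** Lemma 2.2 gives $E>0$.

*1.* Otherwise the convergent sequence $D_h(b,x^k)$ would have limit zero, and $x^k\to b$.

*2.* Let $x^{k_l}\to b$. For fixed $m$, the vectors $f^{k_l,m}$ have a cluster point $f_m\in F(b)$, and $\langle f_m,b\rangle=0$ by Lemma 3.1. Since $\langle\nabla h,d\rangle$ is bounded near $b$, we have $\langle f_m,d\rangle=O(1/m)$. Take a cluster point of $\{f_m\}$.

*3.* Parts 1 and 2 show that $C\subset\partial K$, so $\|y^k\|\to\infty$. Along a subsequence, let $x^k\to b$ and $y^k/\|y^k\|\to\nu$. Then (2) gives $\nu\in N_K(0)$, and (4) gives $\langle\nu,b\rangle\ge0$. So the supporting hyperplane $\nu^\perp$ contains $0$ and $b$.

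*4.* Along a subsequence tending to $b$, (2) gives $\langle y^k,b\rangle\to h(b)+E$. Now (2) with $a=sb$ gives (8). Thus $b$ minimizes $(h(x)+E)/\|x\|$ on its ray. By strict convexity there is at most one minimizer.

*5.* Suppose otherwise, and let $\nu$ be the outer unit normal of the facet. The components of the $y^k$ in $\nu^\perp$ are bounded in norm by some $L$. By part 1, $F(b)$ misses the ray $-\mathbb R_+\nu$ for each $b\in C$. Hence there are $\varepsilon>0$ and finitely many open sets $O$ covering $C$ such that each $\operatorname{conv}F(O\cap K)$ has distance at least $\varepsilon$ from this ray.

Fix $m>2L\overline\chi/\varepsilon$. For large $k$, the points $x^{k+1},\dots,x^{k+m}$ lie in a single set $O$. The component of $f^{k,m}$ in $\nu^\perp$ has norm less than $\varepsilon$, so $\langle f^{k,m},\nu\rangle>0$. This means $\langle y^{k+m},\nu\rangle<\langle y^k,\nu\rangle$. But the proof of part 3 shows that $\langle y^k,\nu\rangle\to+\infty$. □

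**Theorem 3.3.** *Under Assumption A, every BPPA sequence converges to a solution if one of (G.1)–(G.3) holds, or if (G.4) holds and $F$ is single-valued.*

**Proof.** By Lemma 3.1 it suffices to exclude divergence. Suppose that $\{x^k\}$ diverges, and apply Lemma 3.2.

Part 3 excludes (G.2), and hence $n=1$. Part 5 excludes (G.3). If $n=2$, then $C$ lies on at most two boundary segments or rays issuing from $0$. Their points, apart from the endpoints, are polyhedral. By part 4 the connected set $C$ is finite, a contradiction.

Now let (G.4) hold and let $F$ be single-valued. Every boundary segment lies in a facet, every facet is locally a polygon, and every non-extreme point of $K$ is polyhedral.

*A solution is never an accumulation point of $C\cap\Phi$ for a facet $\Phi$.* To see this, take the solution as the origin. If $0\in\Phi$, the points $b\in\Phi\setminus\{0\}$ near $0$ are non-extreme and satisfy $2b\in\Phi$. For such $b\in C$, (8) gives $E\le h(2b)-2h(b)$, which fails for small $b$.

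*The set $C\setminus\{0\}$ contains no solution.* This is clear if the solution is unique. Otherwise, note that by (A.3) and continuity
$$SOL(K,F)=\{z\in K:\langle F(x),x-z\rangle\ge0\ \ \forall x\in K\}.$$
This convex set contains a non-extreme point, which lies in at most two facets. By part 3 these facets cover $C$. A solution in $C$ would therefore be isolated in $C$, which is impossible.

For each facet $\Phi\ni0$, let $C_\Phi$ be the closure of the set of non-extreme points of $C\cap\Phi$ that lie on no edge through $0$. At such a point $b$, the vector $b$ and the directions of the face having $b$ in its relative interior span the plane of $\Phi$. By part 2 and continuity, $F$ is orthogonal to $\Phi$ on $C_\Phi$. The two claims above and part 1 show that $C_\Phi$ contains no solution. Hence, on $C_\Phi$, the vector $F$ is a *positive* multiple of the outer normal of $\Phi$. In particular, the compact sets $C_\Phi$ are pairwise disjoint.

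There are countably many facets, each with countably many extreme points and edges. By parts 3 and 4, only countably many points of $C$ lie in no $C_\Phi$. Sierpiński's theorem [6, Theorem 6.1.27] states that a compact connected Hausdorff space has no countable partition into two or more nonempty closed sets. Consequently $C=C_\Phi$ for one facet $\Phi$.

For $z\in\operatorname{int}K$ we now have $\limsup\langle f^k,z-x^{k+1}\rangle<0$. By (7), $D_h(z,x^k)\to-\infty$, a contradiction. □

## 4. Two fundamental lemmas

A *counterexample* is an operator satisfying (A.2) and (A.3) with exactly one solution, together with a divergent BPPA sequence for $\chi_k\equiv1$. We construct the sequence first and the operator afterwards.

Let $0\in\partial K$. Call $y\to y'$ a *descent step* if $\langle y-y',X(y')\rangle\ge0$. By (3), such a step satisfies
$$D_h(X(y'),X(y))\le H(y)-H(y').\tag{9}$$

**Lemma 4.1.** *Let $\Gamma\subset\partial K$ be closed with $0\in\Gamma$. Let $G$ satisfy (A.2) on $\Gamma$, with $G(0)=\{0\}$ and*
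$$G(x)\subset x^\perp,\qquad G(x)\cap-N_K(x)=\emptyset\qquad(x\in\Gamma\setminus\{0\}).$$
*Let $y^0\to y^1\to\cdots$ be descent steps of bounded length such that $x^k=X(y^k)$ diverges. If all cluster points of $(x^k,y^k-y^{k+1})$ lie in the graph of $G$, there is a counterexample with solution $0$ and with the same cluster points as $\{x^k\}$. Its operator is single-valued if $G$ is.*

**Proof.** Delete all steps of length zero. By (9), $H(y^k)$ then decreases strictly, so the $x^k$ are distinct and bounded, and $x^{k+1}-x^k\to0$. Put $G(x^{k+1})=\{y^k-y^{k+1}\}$. Then $G$ satisfies (A.2) on the closed set $\Sigma=\Gamma\cup\{x^k:k\ge1\}$, and $\langle g,x\rangle\ge0$ on its graph.

We use Dugundji's extension method [5]. Take a locally finite partition of unity $\{\psi_j\}$ on $\mathbb R^n\setminus\Sigma$ and points $a_j\in\Sigma$ with $\|x-a_j\|\le3\operatorname{dist}(x,\Sigma)$ whenever $\psi_j(x)>0$. Choose $g_j\in G(a_j)$ and put $g=\sum\psi_jg_j$. As $x\to a\in\Sigma$, we have $\operatorname{dist}(g(x),G(a))\to0$, since $G(a)$ is convex.

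Define $F=G$ on $\Sigma$, and on $K\setminus\Sigma$ define
$$F(x)=g(x)+\left(\frac{\max\{0,-\langle g(x),x\rangle\}}{\|x\|^2}+\operatorname{dist}(x,\Sigma)\right)x.$$
The added term tends to zero as $x\to a\in\Sigma$. For $a=0$ this follows from $g(x)\to0$. So $F$ satisfies (A.2).

Outside $\Sigma$ we have $\langle F(x),x\rangle>0$, so there is no solution there. There is none in $\Gamma\setminus\{0\}$ by hypothesis. The interior points $x^{k+1}$ are not solutions because $y^k\ne y^{k+1}$. Thus $SOL(K,F)=\{0\}$, and (A.3) and (6) hold. □

Every nontrivial descent step lowers $H$, and $H(y^k)\to0$ would force convergence. We therefore need to travel far with little loss.

From now on put $E=H(0)+1$, and let $M\ge1$ bound $\|X\|$ on $\{H\le E+1\}$. Fix a unit vector $v$, a point $a\in K$ with $\langle v,a\rangle>0$, and numbers $A,\delta>0$ and $\beta\le E+1-3\delta$. Define the open convex set
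$$Z=\{z:H(z)<\beta,\ \langle z,a\rangle>-A\},$$
and, for a *base point* $z\in Z$,
$$U(z)=\{z+sv:s\ge0,\ \beta+\delta\le H(z+sv)\le\beta+3\delta\}.$$
By (2), $U(z)$ is a compact segment on which $s\le T:=(E+1+h(a)+A)/\langle v,a\rangle$. Convexity of $H$ gives
$$c:=\delta/T\le\langle v,X\rangle\le M\quad\text{on }U(z).\tag{10}$$

**Lemma 4.2.** *Let $[z,z+Ld]\subset Z$, and suppose that $|\langle d,X\rangle|\le\mu$ on $U(z+td)$ for $0\le t\le L$. Let $\ell>0$, $\eta=2M\ell\mu/c$, and $y^0\in U(z)$ with $H(y^0)\ge\beta+\delta+2\eta$.*

*Let $0=t_0<t_1<\dots\le L$, where $\ell_j=t_{j+1}-t_j\le\ell$ may be chosen depending on $y^j$. Then there are descent steps $y^j\to y^{j+1}\in U(z+t_{j+1}d)$ with*
$$\|y^{j+1}-y^j-\ell_jd\|\le\ell_j\mu/c,\qquad H(y^{j+1})\ge H(y^0)-\eta.$$

**Proof.** Write $\tau=\langle v,X\rangle$. Suppose that $y^j$ has been found, so that $H(y^j)\ge\beta+\delta+\eta$. Let $y_-$ and $y_+$ be the endpoints of $U(z+t_{j+1}d)$ at the levels $\beta+\delta$ and $\beta+3\delta$. Put $\varphi(y)=\langle y^j-y,X(y)\rangle$. Convexity gives $\varphi(y_+)\le H(y^j)-H(y_+)\le0$.

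Write $y^j-y_-=sv-\ell_jd$. Then
$$\eta\le H(y^j)-H(y_-)\le s\,\tau(y^j)+\ell\mu.$$
By (10), $s\ge\ell\mu/c$, and so $\varphi(y_-)\ge sc-\ell\mu\ge0$. Let $y^{j+1}$ be a zero of $\varphi$ on $[y_-,y_+]$.

With $\sigma_j=-\langle d,X(y^j)\rangle/\tau(y^j)$, we have $|\sigma_j|\le\mu/c$ and $y^{j+1}-y^j=\ell_j(d+\sigma_{j+1}v)$. Moreover,
$$0\le H(y^j)-H(y^{j+1})\le\langle y^j-y^{j+1},X(y^j)\rangle=\ell_j\tau(y^j)(\sigma_j-\sigma_{j+1})\le\ell M(\sigma_j-\sigma_{j+1}).$$
These bounds telescope to at most $\eta$, which completes the induction. □

We call such a sequence a *run* with direction $d$ and *cost* $\eta$. The cost does not depend on the length $L$. Starting at the level $\beta+3\delta$, we may perform any succession of runs of total cost at most $\delta$.

## 5. Divergence analysis

In the first construction, $y^k$ moves far out along a normal $\nu$ while $x^k$ stays close to the solution. On the way back, $x^k$ makes an excursion along the boundary.

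**Lemma 5.1.** *Let $\nu\in N_K(0)$ and $v$ be unit vectors, and let $a\in K\cap\nu^\perp$ satisfy $\langle v,a\rangle>0$. Suppose that for every $\varepsilon>0$ there is a continuous curve $\gamma(R)$, defined for large $R$, such that $\gamma(R)/R\to\nu$, $\langle\gamma,a\rangle$ is bounded below, and*
$$|H-E|<\varepsilon,\qquad\|X\|<\varepsilon,\qquad\langle v,X\rangle\ge0\qquad\text{along }\gamma.$$
*Then there is a single-valued counterexample whose solution is a cluster point.*

**Proof.** For $i\ge2$ let $\varepsilon_i=2^{-i}$. Choose $0<\delta_i\le\varepsilon_i$ with $\delta_{i+1}\le\delta_i/2$ such that, for points of norm at most $M$, a Bregman distance at most $5\delta_i$ forces a distance less than $\varepsilon_i$. Let $\gamma_i$ be the curve for $\varepsilon=\delta_i$. For $z$ on $\gamma_i$ or $\gamma_{i+1}$, (3) yields
$$s\ge0,\quad H(z+sv)\le E+4\delta_i\quad\Longrightarrow\quad\|X(z+sv)\|<2\varepsilon_i.\tag{11}$$

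Stage $i$ starts at the level $E+4\delta_i$ on a ray $z+\mathbb R_+v$ with $z$ on $\gamma_i$. We use Lemma 4.2 with $\beta=E+\delta_i$, $\delta=\delta_i$, and $A$ so large that $Z$ contains $\gamma_i$ and $\gamma_{i+1}$. The set $Z$ also contains $\mathbb R_+\nu$, where $H\le H(0)$.

*Preparation.* For $\theta>0$ consider the convex set
$$\Omega=\{R\nu+w:R\ge1/\theta,\ \|w\|\le\theta R\}.$$
If $z\in Z\cap\Omega$ and $\|d+\nu\|\le\theta$, then (5) shows that, on $U(z)$,
$$|\langle\nu,X\rangle|,\ |\langle d,X\rangle|\le\mu:=\theta\,(H(0)+2M+MT).$$
Fix $\theta$ so small that $2M^2\mu/c\le\delta_i/3$ and $M(\theta+\mu/c)\le\varepsilon_i$. In particular $\mu\le\varepsilon_i$.

Choose $R_3$, then $R_2$, then $R_1$ so large that
$$z_1=\gamma_i(R_1),\qquad z_2=R_2\nu,\qquad z_3=\gamma_{i+1}(R_3)$$
lie in $\Omega$, and that the following unit vectors are within $\theta$ of $-\nu$: the one pointing from $z_1$ to $z_2$, and those pointing to $z_3$ from points within distance $M$ of $z_2$.

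*Moving out.* The set of $z\in Z$ with $\|X\|<2\varepsilon_i$ on $U(z)$ is open, and it contains $\gamma_i$ by (11). Join the current base point to $z_1$ by a polygonal path in this set. Perform a run along each side. For sufficiently small $\ell$, the total cost is at most $\delta_i/3$ and all steps have length at most $\varepsilon_i$.

*The excursion.* Run from $z_1$ towards $z_2$ with unit direction and $\ell_j=\|X(y^j)\|\in[c,M]$. Stop at the last base point $z_2'$ that does not lie beyond $z_2$. Run from $z_2'$ to $z_3$ by the same rule, shortening the last step. Each of these two runs costs at most $\delta_i/3$.

Since $H(z_2)\le E-1$ and $\langle z_2,a\rangle=0$, the argument for (10) gives
$$\langle v,X\rangle\ge c_*:=\frac{\langle v,a\rangle}{E+1+h(a)}\quad\text{on }U(z_2).$$
This constant does not depend on $i$. From the iterate over $z_2'$, at most one further step of the first run would reach $U(z_2)$. By (9), that iterate satisfies $\|X\|\ge c_*-\varepsilon_i$.

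*Lowering the level.* We are now in $U(z_3)$ at a level at least $E+3\delta_i$. Move in the direction $-v$, in steps of length at most $\varepsilon_i$, to the level $E+4\delta_{i+1}$. These are descent steps, because $\langle v,X\rangle\ge0$ on $z_3+\mathbb R_+v$. Stage $i+1$ starts here.

Throughout stage $i$,
$$\big\|y^k-y^{k+1}-\|x^k\|\nu\big\|\le4\varepsilon_i,\qquad|\langle\nu,x^k\rangle|\le2\varepsilon_i.$$
For the full steps of the excursion this follows from the choice of $\theta$. At its shortened step we also use $\|x^k\|<3\varepsilon_i$, which follows from (9) and (11). All other steps have length at most $\varepsilon_i$ and $\|x^k\|<2\varepsilon_i$.

The sequence clusters at $0$ and at a point of norm at least $c_*$. Lemma 4.1 applies with $\Gamma=K\cap\nu^\perp$ and $G(x)=\|x\|\nu$. □

The curves in Lemma 5.1 violate Bregman's boundary condition, a phenomenon that Pauwels [13] related to curvature. We now find such curves in two situations.

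**Theorem 5.2.** *Let $\Phi$ be a face with $1\le\dim\Phi\le n-2$. Suppose that $\Phi$ is a maximal proper face, or that $\dim\Phi=n-2$ and $\Phi$ lies in at most one facet. Then the conclusion of Lemma 5.1 holds.*

**Proof.** Let $0\in\operatorname{ri}\Phi$ and $V=\operatorname{span}\Phi$. The cone $N_K(0)\subset V^\perp$ is nonzero and pointed. Choose a two-dimensional subspace $W\subset V^\perp$ meeting it nontrivially. The two sides of this ray or sector give two orthonormal pairs $(\nu,e)$ in $W$ with
$$\nu\in N_K(0),\qquad\nu+te\notin N_K(0)\quad\forall t>0.$$
At least one pair satisfies
$$x\in K,\quad\langle\nu,x\rangle=0,\quad\langle e,x\rangle\ge0\quad\Longrightarrow\quad x\in V.\tag{12}$$
Indeed, if $\Phi$ is maximal, then $K\cap\nu^\perp=\Phi$. Otherwise $W=V^\perp$, and failure of (12) makes $K\cap\nu^\perp$ a facet containing a point with $\langle e,x\rangle>0$. If both pairs failed, either $\Phi$ would lie in two facets, or the pairs would be $(\nu,\pm e)$ and $0$ would be relatively interior to a facet. Both are impossible.

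For $R>0$ consider the points $y=R\nu+qe+p$ with $q\ge0$, $p\in V$ and $H(y)\le E$. They include $R\nu$, where $H<E$. Applying (2) to points of $\Phi$ bounds $p$ independently of $R$. For each $t>0$, applying (2) to some $a_t\in K$ with $\langle\nu+te,a_t\rangle>0$ gives $q\le tR+O(1)$. Hence $q=o(R)$.

Let $\gamma(R)$ be the point with the largest $q$. It is unique because $H$ is strictly convex. The largest $q$ is concave in $R$, hence continuous, so $\gamma$ is continuous. The optimality conditions give
$$H(\gamma)=E,\qquad X(\gamma)\perp V,\qquad\langle e,X(\gamma)\rangle\ge0.$$
Since $\gamma(R)/R\to\nu$, (4) shows that every cluster point of $X(\gamma(R))$ as $R\to\infty$ lies in $\nu^\perp$. By (12) it lies in $V\cap V^\perp=\{0\}$. Apply Lemma 5.1 to the tails of $\gamma$, with any $a\in\Phi\setminus\{0\}$ and $v=a/\|a\|$. □

**Theorem 5.3.** *Suppose that the relative boundary of a facet $\Phi$ contains points $b_i\to b$ but none of the segments $[b,b_i]$. Then the conclusion of Lemma 5.1 holds.*

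**Proof.** Take $b=0$, and let $\nu$ be the outer unit normal of $\Phi$. Passing to a subsequence, assume that $b_i/\|b_i\|\to v$ and $\langle v,b_i\rangle>0$ for all $i$. Put $a=b_1$.

Let $h_\Phi$ equal $h$ on $\Phi$ and $+\infty$ elsewhere. The open segment $(0,b_i)$ lies in $\operatorname{ri}\Phi$, and $tb_i\notin\Phi$ for $t>1$. The function $(h(tb_i)+E)/t$ attains its minimum $\sigma_i$ over $(0,1]$ at some $t_i$. Then $\sigma_i$ is a subgradient of $t\mapsto h_\Phi(tb_i)$ at $t_i$.

The line $\mathbb Rb_i$ meets $\operatorname{ri}\operatorname{dom}h_\Phi$. So the subdifferential chain rule [14, Theorem 23.9] provides $p_i\in\partial h_\Phi(t_ib_i)$ with $\langle p_i,b_i\rangle=\sigma_i$. Thus
$$X_\Phi(p_i)=t_ib_i,\qquad H_\Phi(p_i)=E.$$
By Lemma 2.3, suitable tails of the rays $p_i+R\nu$ satisfy the hypotheses of Lemma 5.1. □

The second construction works where two facets meet. The iterates alternate between two regions for geometrically growing times, as near the heteroclinic cycles of May and Leonard [10].

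**Theorem 5.4.** *Let $n\ge3$, and let a face $\Phi$ of dimension $n-2$ lie in two facets $\Phi_1,\Phi_2$. Then there is a counterexample in which no cluster point is a solution. For $n\ge4$ it can be chosen single-valued.*

**Proof.** Let $0\in\operatorname{ri}\Phi$, let $\nu_1,\nu_2$ be the outer unit normals, and put $V=\{\nu_1,\nu_2\}^\perp$. Then $\Phi=K\cap V$. Testing with points of $\Phi_1\setminus\Phi$ and $\Phi_2\setminus\Phi$ shows that
$$\alpha_1\nu_1+\alpha_2\nu_2\notin-N_K(x)\quad\text{if }x\in\Phi\text{ and }\max\{\alpha_1,\alpha_2\}>0.\tag{13}$$
In both cases below we use Lemma 4.2 with a fixed $\delta<1/2$ and $\beta=E-2\delta$. In stage $i$ we write $N=2^i$. The costs of that stage will total $O(1/N)$. We can therefore start at the level $E+\delta$ with a sufficiently large $i$.

*Case $n\ge4$.* Choose orthonormal $u,v\in V$. Let $p_\pm$ maximize $\langle v\pm u,\cdot\rangle$ on the compact set $\{p\in\operatorname{span}\{u,v\}:H_\Phi(p)\le E\}$. Since $H_\Phi(0)<E$,
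$$H_\Phi(p_\pm)=E,\qquad\langle v,X_\Phi(p_\pm)\rangle=\pm\langle u,X_\Phi(p_\pm)\rangle>0.$$
So there are small $s_0,\kappa,\delta>0$ such that, with $z_\pm=p_\pm-s_0v$,
$$H_\Phi(z_\pm)<E-2\delta,\qquad H_\Phi(p_\pm+s_0v)>E+\delta,$$
and $\pm\langle u,X_\Phi\rangle>\kappa$ on $p_\pm+[-s_0,s_0]v$.

By Lemma 2.3 these inequalities persist for $H(\cdot+w)$ and $X(\cdot+w)$ if $w=r_1\nu_1+r_2\nu_2$ with $r_1,r_2$ large. Take for $a$ a small positive multiple of $v$, and take $A$ large. For all such $w$,
$$[z_-,z_+]+w\subset Z,\qquad\pm\langle u,X\rangle>\kappa\ \text{ on }U(z_\pm+w).$$

Let $g(t)=1$ for $t\le0$ and $g(t)=-15$ for $t\ge\kappa$, with $g$ affine in between. Put
$$G(x)=\min\{1,\|x\|/c\}\,\big(g(\langle u,x\rangle)\nu_1+g(-\langle u,x\rangle)\nu_2\big).$$
By (10), the first factor equals one at all iterates.

Stage $i$ starts over $z_++w$ with $r_1,r_2\ge4N^2$. It has four phases, each consisting of $N$ runs of $N$ steps with $\ell_j=1$. A run starting at $\hat y$ has direction $d=\pi-G(X(\hat y))$, where in the four phases
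$$\pi=0,\qquad\pi=\frac{z_--z_+}{N^2},\qquad\pi=0,\qquad\pi=\frac{z_+-z_-}{N^2}.$$
Each step lowers $r_1$ and $r_2$ by at most one. The first phase raises $r_1$ by $15N^2$, and the third raises $r_2$ by $15N^2$. Hence $r_1,r_2\ge N^2$ throughout, and at the end $r_1,r_2\ge16N^2=4(2N)^2$.

By (5), we may take $\mu=O(N^{-2})$. The $4N$ runs thus cost $O(1/N)$. During a run the $V$-component of $y^k$ changes by $O(1/N)$, so Lemma 2.3 gives $x^k-X(\hat y)\to0$ as $i\to\infty$. It follows that $y^k-y^{k+1}-G(x^k)\to0$.

All cluster points lie in $\Phi$ and have norm at least $c$. The value $\langle u,x^k\rangle$ is infinitely often above $\kappa$ and infinitely often below $-\kappa$. By (13), Lemma 4.1 applies with $\Gamma=\Phi$.

*Case $n=3$.* Let $u$ be a unit vector spanning $V$. Let $v_1$ and $v_2$ be the normalizations of $u-\nu_1-\nu_2$ and $-u-\nu_1-\nu_2$. We use $v_1$ in Lemma 4.2 with $a$ a small positive multiple of $u$, and $v_2$ with the opposite point. Let $c$ be the smaller of the two constants in (10).

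Let $e_j\perp u$ be the unit vector pointing into $\Phi_j$. On $\{p\in\nu_j^\perp:H_{\Phi_j}(p)\le E\}$, the function $\langle u,p\rangle$ is bounded and $\langle e_j,p\rangle$ is bounded above. Let $p_j$ maximize the latter. Then $H_{\Phi_j}(p_j)=E$, and $X_{\Phi_j}(p_j)$ is a positive multiple of $e_j$. Hence $\langle v_m,X_{\Phi_j}(p_j)\rangle>0$ for $j,m\in\{1,2\}$.

Choose successively small $s_0>0$, $t_0\in(0,s_0)$ and $\delta>0$. By Lemma 2.3 we obtain, for all large $R$,
$$H(p+R\nu_j)<E-2\delta\quad\text{if }\|p-(p_j-s_0v_m)\|\le t_0,\tag{14}$$
$$H(p_j-t_0v_m+R\nu_j)<E-\delta,\qquad H(p_j+t_0v_m+R\nu_j)>E+\delta.\tag{15}$$

Suppose that stage $i$ starts at $y=p_1+tv_2+2N^2\nu_1$ with $|t|\le t_0$. For the first stage, (15) provides such a point at the level $E+\delta$. Using $v=v_1$, perform three runs of $N^2$ steps with $\ell_j=1$ between the base points
$$y-s_0v_1,\qquad N^2\nu_1+N\nu_2,\qquad N\nu_1+9N^2\nu_2,\qquad p_2-s_0v_1+8N^2\nu_2.$$
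These lie in $Z$ for a fixed large $A$, by (14) and Lemma 2.3. Up to $O(1/N)$, the three directions are $-\nu_1$, $9\nu_2-\nu_1$ and $-\nu_2$. By (5), each run has $\mu=O(1/N)$.

By (14), (15) and convexity, the stage ends at $p_2+t'v_1+2(2N)^2\nu_2$ with $|t'|\le t_0$. The next stage is the same with the indices $1$ and $2$ interchanged.

By (5), the iterates of the three runs described above cluster in $\Phi_1$, $\Phi$ and $\Phi_2$, respectively. By (10), the cluster points from the middle run satisfy $\langle u,x\rangle>0$. In the interchanged stages they satisfy $\langle u,x\rangle<0$. Thus the sequence diverges, and $\|x^k\|\ge c$ throughout.

On $\Gamma=\Phi_1\cup\Phi_2$ put $G(0)=\{0\}$ and otherwise $G(x)=\min\{1,\|x\|/c\}G_0(x)$, where
$$G_0(x)=\begin{cases}\{\nu_j\},&x\in\Phi_j\setminus\Phi,\\ \operatorname{conv}\{\nu_1,\nu_2,\nu_1-9\nu_2\},&x\in\Phi,\ \langle u,x\rangle>0,\\ \operatorname{conv}\{\nu_1,\nu_2,\nu_2-9\nu_1\},&x\in\Phi,\ \langle u,x\rangle<0.\end{cases}$$
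This operator satisfies (A.2), and its graph contains all cluster points of $(x^k,y^k-y^{k+1})$. Every element of the two triangles has a positive coefficient of $\nu_1$ or of $\nu_2$. By (13), Lemma 4.1 applies. □

It remains to check that these constructions cover all sets.

**Lemma 5.5.** *Let $n\ge3$, and suppose that neither Theorem 5.2 nor Theorem 5.3 applies to $K$.*

1. *If $n=3$, then (G.4) holds.*
2. *If Theorem 5.4 does not apply either, then (G.2) or (G.3) holds.*

**Proof.** *1.* Every edge lies in two facets, since Theorem 5.2 does not apply. In a planar convex set, a point $b$ is joined by boundary segments to at most two other extreme points. So if the extreme points of a facet accumulated at $b$, Theorem 5.3 would apply.

*2.* A boundary segment lies in a maximal proper face $\Phi$, which must be a facet. If $\Phi$ has empty relative boundary, it is a hyperplane and (G.3) holds.

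Otherwise, let $\Psi$ be a maximal proper face of $\Phi$, and let $b\in\operatorname{ri}\Psi$. Since Theorem 5.3 does not apply, each relative boundary point of $\Phi$ near $b$ lies with $b$ in a proper face of $\Phi$. That face contains $\Psi$, so it equals $\Psi$. Thus $\Psi$ contains an open piece of the relative boundary of $\Phi$, and $\dim\Psi=n-2$. Then Theorem 5.2 or Theorem 5.4 applies to $\Psi$, a contradiction. □

Together with Theorem 3.3, this proves the classification.

**Theorem 5.6.** *Let $K$ satisfy (A.1), and let $h$ be any kernel on $K$.*

1. *Every BPPA sequence converges to a solution, for every $F$ satisfying (A.2) and (A.3), if and only if one of (G.1)–(G.3) holds.*
2. *Every BPPA sequence converges to a solution, for every continuous $F:K\to\mathbb R^n$ satisfying (A.3), if and only if one of (G.1)–(G.4) holds.*

*In each remaining case, divergence occurs with a unique solution and $\chi_k\equiv1$.*

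## 6. Concluding Remarks

For continuous operators satisfying (A.3), and for every kernel, we have shown in particular:

- The cutting plane property is superfluous on all planar sets and on all polyhedra in $\mathbb R^3$.
- Divergence occurs on the half-ball, the circular cylinder and the Lorentz cone in $\mathbb R^3$.
- On orthants, boxes and simplices of dimension at least four, the iterates can stay away from the unique solution forever.

The half-ball is among the sets admitted in [9]. There Theorem 5.3 gives a divergent sequence with a cluster point $x^*$ for which $D_h(x^*,x^k)$ converges. Hence the auxiliary Theorem 4.6 of [9] does not hold for all Bregman-like functions. Our proof of convergence under (G.2) does not use it.

The negative results have three limitations. The operator depends on the kernel and is not claimed to be Lipschitz continuous or monotone. Its subproblems may have several solutions, and we exhibit one divergent sequence. Finally, barriers that are infinite on $\partial K$ are not kernels in our sense.
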